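\documentclass[preprint,12pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\GG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]
\begin{document}
\begin{frontmatter}
\title{Logarithmic majorization and a sharp median envelope under randomized Lipschitz control}
\author{Claude}
\date{Autonomous unpublished manuscript}
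\begin{abstract}
We consider real observations $V=h(Z)$ whose increments are bounded by the
distance times a product of random controls, when the Lipschitz functions of
$Z$ are concentrated. Let $Q$ be the product of the concentration profile and
the tail profiles of the controls, and assume that $\log_+Q$ is integrable.
We prove that each one-sided deviation of $V$ from a median is weakly
log-majorized by $Q$. For positive $Q$, the resulting moment bounds, and the
quantile bounds at levels below $1/2$, are optimal among those depending only
on $Q$. For an independent copy $V'$, we lower the constant in Louart's moment
inequality from $3\mathrm e$ to $3$. We also bound by $2b+b^2$, instead of
$3b$, the probability that $|V-V'|$ exceeds the geometric mean of $Q$ over
$(0,b)$. The coefficient $2$ cannot be decreased.
\end{abstract}
\end{frontmatter}

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

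The starting point of this paper is Louart's theorem on randomized Lipschitz
control \cite[Theorem~3.6]{Louart}. Write
\[
 \TT[X](u)=\min\{t:\PP(X>t)\leq u\},\qquad
 \GG(q)(u)=\exp\left(\frac1u\int_0^u\log q\right)
\]
for the tail quantile of a real random variable $X$ and for the geometric
Hardy transform of a nonincreasing function $q\geq0$ on
$(0,1)$.\footnote{The statements of \cite{Louart} concern the maximally
monotone completions of these functions. Comparing two such completions
amounts to comparing their right-continuous selections on $(0,1)$, which we
use throughout.}
Let $Z,Z'$ be independent with the same law on a metric space $(E,d)$, and
suppose that
\begin{equation}\label{eq:conc}
 \forall f:E\to\R\text{ $1$-Lipschitz}:\qquad
 \TT[|f(Z)-f(Z')|]\leq q_\Delta.
\end{equation}
Let $h:E\to\R$ and $\Lambda_1,\ldots,\Lambda_n:E\to[0,\infty)$ be measurable,
with
\begin{equation}\label{eq:control}
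 \begin{aligned}
 &\forall x,y\in E:\qquad
 |h(x)-h(y)|\leq d(x,y)\prod_{i=1}^n\max\{\Lambda_i(x),\Lambda_i(y)\},\\
 &\forall i\in[n]:\qquad \TT[\Lambda_i(Z)]\leq q_i.
 \end{aligned}
\end{equation}
This covers the observations $h=g\circ\Phi$ of \cite{Louart}, where $\Phi$ is
a controlled map into a metric space and $g$ is $1$-Lipschitz. Put
\[
 V=h(Z),\qquad V'=h(Z'),\qquad Q=q_\Delta\prod_{i=1}^nq_i,
\]
and let $m$ be a median of $V$. Assume that $\log_+Q$ is integrable and that no
factor of $Q$ vanishes identically; if one does, $V$ is almost surely constant
\cite[Theorem~3.6]{Louart}. Louart's theorem states that, for $0<b<1$ and
$r>0$,
\begin{equation}\label{eq:louart}
 \PP\bigl(|V-V'|>\GG(Q)(b)\bigr)\leq3b,\qquad
 \E|V-V'|^r\leq3\mathrm e\int_0^1Q^r.
\end{equation}
The corresponding constants for $|V-m|$ are $6$ and $6\mathrm e$
\cite[Remark~3.8]{Louart}.

Our first result strengthens the type of comparison under the same
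assumptions. In \eqref{eq:louart}, the transform $\GG$ acts on the input
profile only. Theorem~\ref{thm:main} shows that it can act on the output as
well:
\[
 \GG\bigl(\TT[(V-m)_\pm]\bigr)\leq\GG(Q),\qquad
 \GG\bigl(\TT[|V-V'|]\bigr)(u)\leq\GG(Q)(u/3).
\]
These are weak logarithmic majorizations, so they pass to moments without the
factor $\mathrm e$ of the P\'olya--Knopp inequality. For every $r>0$,
Corollary~\ref{cor:moments} gives
\[
 \E(V-m)_\pm^r\leq\int_0^{1/2}Q^r,\qquad
 \E|V-V'|^r\leq3\int_0^{1/3}Q^r.
\]
For $|V-m|$, both $6$ and $6\mathrm e$ become $2$. The one-sided bounds solve
the associated extremal problem. For positive $Q$ and $0<u<1/2$,
Theorem~\ref{thm:sharp} gives
\[
 \sup\TT[(V-m)_+](u)=\GG(Q)(u),\qquad
 \sup\E(V-m)_+^r=\int_0^{1/2}Q^r,
\]
where the suprema range over all spaces, observations and controls with
product profile $Q$, the number $n$ being free.

Our second result identifies, to first order, the worst tail of $|V-V'|$.
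For positive, strictly decreasing $Q$ and $0<b<1/2$, with the same supremum,
\[
 2b-2b^2\leq\sup\PP\bigl(|V-V'|>\GG(Q)(b)\bigr)\leq2b+b^2.
\]
The upper bound needs only the assumptions of \eqref{eq:louart}. We do not
obtain every optimal constant for $|V-V'|$. We do not know whether the term
$b^2$ can be removed, and we only locate the best moment constant in $[2,3]$
and the best dilation in the majorization in $(2,3]$
(Proposition~\ref{prop:constants}).

Earlier proofs for such observations cut off the controls at a fixed level.
Bobkov, Nayar and Tetali \cite{BNT} localize to sets where the function is
Lipschitz, and Louart and Couillet \cite{LC} treat products of controls by
truncation. Louart \cite[Lemma~3.5]{Louart} improves the localization by
averaging the two extremal McShane extensions. We borrow from him the
reduction of \eqref{eq:control} to a single logarithmic control, and our
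bound $2b+b^2$ refines the way his extension estimate is averaged. The
majorizations need a different construction, in which the logarithm of the
control enters the Lipschitz test function as an additive penalty and no
cutoff is made. This yields the self-normalized inequalities of
Proposition~\ref{prop:self}. Deviations from a median normalized by a gradient
appear in the work of Adamczak and Strzelecki \cite[Section~6]{AS}, for convex
functions under weak transportation inequalities; here only \eqref{eq:conc} is
assumed on the space. The same construction also gives a bound in terms of the
joint law of the controls (Proposition~\ref{prop:joint}).

\tableofcontents

\section{Logarithmic majorization of tail profiles}\label{sec:major}

\subsection{Profiles and geometric averages}

A \emph{profile} is a nonincreasing right-continuous function
$q:(0,1)\to[0,\infty)$. We use the conventions $\log0=-\infty$ and
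$\exp(-\infty)=0$, and set
\begin{equation}\label{eq:ell}
 \forall t>0:\qquad
 \ell_q(t):=\int_0^1\log_+\frac{q(u)}t\,du
 =\int_t^\infty\bigl|\{q>s\}\bigr|\,\frac{ds}s,
\end{equation}
where $|\cdot|$ denotes Lebesgue measure. We call $q$ \emph{log-integrable} if
$\ell_q(1)<\infty$. For a random variable $X\geq0$, one has
$\ell_{\TT[X]}(t)=\E\log_+(X/t)$.

A log-integrable profile satisfies $q\leq\GG(q)$ and
\begin{equation}\label{eq:variational}
 \forall u\in(0,1):\qquad
 \GG(q)(u)=\inf_{t>0}\,t\exp\bigl(\ell_q(t)/u\bigr).
\end{equation}
This is the Rockafellar--Uryasev formula \cite{RU} on a logarithmic scale.
Indeed, $\log q\leq\log t+\log_+(q/t)$ gives one inequality. For $t>q(u)$, the
expression under the infimum equals $\GG(\max\{q,t\})(u)$, which decreases to
$\GG(q)(u)$ as $t\downarrow q(u)$.

Let $\Psi$ be the class of continuous nondecreasing functions
$\psi:[0,\infty)\to[0,\infty)$ such that $\psi(0)=0$ and $\psi\circ\exp$ is
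convex. It contains $\log_+$ and every power $x^r$, $r>0$. The next lemma is a
form of the classical majorization principle \cite{HLP,Weyl}.

\begin{lemma}[Majorization with a dilation]\label{lem:major}
Let $X\geq0$, let $q$ be a log-integrable profile, and let $k\geq1$. The
following conditions are equivalent:
\begin{enumerate}
\item[(a)] for every $t>0$, $\E\log_+(X/t)\leq k\,\ell_q(t)$;
\item[(b)] $\TT[X]$ is log-integrable and, for every $u\in(0,1)$,
$\GG(\TT[X])(u)\leq\GG(q)(u/k)$.
\end{enumerate}
If they hold and $\PP(X>0)\leq a$ with $0<a\leq1$, then
\begin{equation}\label{eq:psi}
 \forall\psi\in\Psi:\qquad \E\psi(X)\leq k\int_0^{a/k}\psi(q).
\end{equation}
\end{lemma}
\begin{proof}
Formula~\eqref{eq:variational} shows that (a) implies (b). Assume (b).
Since $\TT[X]$ is nonincreasing and vanishes on $[a,1)$,
\begin{align*}
 \E\log_+\frac Xt
 &=\sup_{0\leq u<a}\int_0^u\log\frac{\TT[X]}t\\
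 &\leq\sup_{0\leq u<a}k\int_0^{u/k}\log\frac qt
 \leq k\int_0^{a/k}\log_+\frac qt.
\end{align*}
Taking $a=1$ gives (a). Finally, every $\psi\in\Psi$ can be written as
$\psi(x)=\int\log_+(x/t)\,\nu(dt)$, where the positive measure $\nu$ is the
image under $\exp$ of the second derivative of $\psi\circ\exp$. Tonelli's
theorem gives \eqref{eq:psi}.
\end{proof}

\subsection{Factorization of a threshold}

A threshold for a product of profiles can be shared among the factors without
any loss in \eqref{eq:ell}.

\begin{lemma}[Balanced factorization]\label{lem:factor}
Let $p_1,\ldots,p_N$ be profiles, none identically zero, and let
$p=\prod_jp_j$. For every $t>0$, there exist $c_1,\ldots,c_N>0$ such that
\[
 \prod_jc_j=t,\qquad \sum_j\ell_{p_j}(c_j)=\ell_p(t).
\]
\end{lemma}
\begin{proof}
Put $b=|\{p>t\}|$. If $0<b<1$, then $p(b)\leq t\leq p(b-)$, so by continuity
of the product we can choose $c_j\in[p_j(b),p_j(b-)]$ with $\prod_jc_j=t$.
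If $b=0$, the limits $p_j(0+)$ are positive with product at most $t$, hence
finite, and we choose $c_j\geq p_j(0+)$ with product $t$. If $b=1$, we choose
$0<c_j\leq p_j(1-)$ with product $t$.

In each case, all the $c_j$ are positive, and at every $u$ the numbers
$\log(p_j(u)/c_j)$ are all nonnegative or all nonpositive. Their positive
parts therefore sum to $\log_+(p(u)/t)$, and it remains to integrate.
\end{proof}

\section{Separable minorants of the distance}\label{sec:separable}

Throughout this section, $q_\Delta$ is a log-integrable profile satisfying
\eqref{eq:conc}, and $\alpha(t):=|\{q_\Delta>t\}|$. The maps $h:E\to\R$ and
$U:E\to[0,\infty)$ are measurable, $\E U(Z)<\infty$, and
\begin{equation}\label{eq:modulus}
 \forall x,y\in E:\qquad |h(x)-h(y)|\leq e^{U(x)+U(y)}d(x,y).
\end{equation}
We keep the notation $V,V',m$ and put $S=U(Z)+U(Z')$.

To split atoms, we replace $E$ by $E\times(0,1)$ and append independent
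uniform variables to $Z$ and $Z'$. The functions $d,h,U$ ignore the new
coordinate. Then $d$ is only a pseudometric, but $1$-Lipschitz functions
ignore that coordinate too, so \eqref{eq:conc} still holds. For
$k\in\{h,U\}$, the distributional transform \cite{Ruschendorf} provides a
measurable \emph{rank} $R_k:E\to[0,1]$ such that $R_k(Z)$ is uniform and
\[
 k(Z)=\TT[k(Z)]\bigl(R_k(Z)\bigr)\quad\text{almost surely}.
\]
Sets defined through $R_k$ are always intersected with the set of full measure
on which this identity holds.

\subsection{An extension lemma}

The following observation uses the infimal convolution behind McShane's
extension \cite{McShane}, also known in optimal transport as the
$c$-transform.

\begin{lemma}[Separable minorants]\label{lem:separable}
Let $A,B\subseteq E$ be measurable, not necessarily disjoint. Let
$\varphi:B\to\R$ and $\chi:A\to\R$ be measurable, with
\[
 \forall(x,y)\in B\times A:\qquad \varphi(x)+\chi(y)\leq d(x,y).
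\]
Then, for every $t>0$,
\[
 \PP\bigl(Z\in B,\ Z'\in A,\ \varphi(Z)+\chi(Z')>t\bigr)\leq\alpha(t)/2.
\]
\end{lemma}
\begin{proof}
We may assume that both sets are nonempty. Define
\[
 f(x)=\inf_{y\in A}\{d(x,y)-\chi(y)\}.
\]
For $x_0\in B$, the triangle inequality gives
$f(x)\geq\varphi(x_0)-d(x,x_0)$. Thus $f$ is finite and $1$-Lipschitz, with
$f\geq\varphi$ on $B$ and $f\leq-\chi$ on $A$. The event in the statement
implies $f(Z)-f(Z')>t$, which has probability at most $\alpha(t)/2$ by
symmetry and \eqref{eq:conc}.
\end{proof}

\subsection{Self-normalized inequalities across a median}

Set
\[
 B=\{R_h<1/2\},\qquad A=\{R_h>1/2\},\qquad
 \Omega_0=\{Z\in B,\ Z'\in A\}.
\]
The sets $A$ and $B$ are disjoint and have probability $1/2$. For any median
$m$, one has $h\geq m$ on $B$ and $h\leq m$ on $A$. By independence,
\begin{equation}\label{eq:meanS}
 2\,\E[S\one_{\Omega_0}]
 =\E[U(Z)\one_{\{Z\in B\}}]+\E[U(Z')\one_{\{Z'\in A\}}]=\E U(Z).
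\end{equation}

\begin{proposition}[Self-normalized deviations]\label{prop:self}
Let $Y$ be one of the three random variables
\[
 (V-m)_+e^{-S},\qquad (m-V')_+e^{-S},\qquad (V-V')_+e^{-2S}.
\]
Then, for all $t,\tau>0$,
\begin{equation}\label{eq:self}
 2\,\PP(\Omega_0,\ Y>t)\leq\alpha(t),\qquad
 2\,\E\left[\one_{\Omega_0}\log_+\frac Y\tau\right]\leq\ell_{q_\Delta}(\tau).
\end{equation}
\end{proposition}
\begin{proof}
The second inequality follows by integrating the first against $dt/t$ over
$(\tau,\infty)$. Fix $t>0$. For $x\in B$ and $y\in A$, write
\[
 v=\frac{h(x)-m}t,\qquad w=\frac{m-h(y)}t,\qquad s=U(x)+U(y).
\]
These numbers are nonnegative, and \eqref{eq:modulus} gives
$t(v+w)e^{-s}\leq d(x,y)$.

For the first variable, restrict $B$ to $\{h>m\}$ and take
\[
 \varphi(x)=t\bigl(1+\log v-U(x)\bigr),\qquad \chi(y)=-tU(y).
\]
Since $1+\log z\leq z$ for $z>0$,
\[
 \varphi(x)+\chi(y)=t\bigl(1+\log(ve^{-s})\bigr)\leq tve^{-s}\leq d(x,y).
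\]
Moreover, $\varphi(x)+\chi(y)>t$ exactly when $ve^{-s}>1$.
Lemma~\ref{lem:separable} gives the claim. For the second variable, restrict
$A$ to $\{h<m\}$ and take $\varphi(x)=-tU(x)$ and
$\chi(y)=t(1+\log w-U(y))$.

For the third variable, let $\omega(z)=z$ on $[0,1]$ and
$\omega(z)=1+\log z$ on $(1,\infty)$. This function is concave and vanishes at
zero, so it is subadditive. It also satisfies
\[
 \forall z,s\geq0:\qquad \omega(z)\leq ze^{-s}+s.
\]
For $z\leq1$ this follows from $1-e^{-s}\leq s$, and for $z>1$ from
$1+\log(ze^{-s})\leq ze^{-s}$. Take
\[
 \varphi(x)=t\bigl(\omega(v)-2U(x)\bigr),\qquad
 \chi(y)=t\bigl(\omega(w)-2U(y)\bigr).
\]
Then
\[
 \varphi(x)+\chi(y)=t\bigl(\omega(v)+\omega(w)-2s\bigr)
 \leq t(v+w)e^{-s}\leq d(x,y).
\]
If $v+w>e^{2s}$, then $v+w>1$ and
\[
 \omega(v)+\omega(w)\geq\omega(v+w)=1+\log(v+w)>1+2s,
\]
so that $\varphi(x)+\chi(y)>t$. Lemma~\ref{lem:separable} applies again.
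\end{proof}

\subsection{Three logarithmic estimates}

\begin{proposition}[Logarithmic estimates]\label{prop:log}
Let $\tau>0$ and put $K=\ell_{q_\Delta}(\tau)+\E U(Z)$. Then
\begin{align}
 \E\log_+\frac{(V-m)_\pm}\tau&\leq K,\label{eq:log1}\\
 \E\log_+\frac{|V-V'|}\tau&\leq3K,\label{eq:log3}
\end{align}
and, for every $b\in(0,1)$,
\begin{equation}\label{eq:logtail}
 \PP\bigl(|V-V'|>\tau e^{K/b}\bigr)\leq2b+b^2.
\end{equation}
\end{proposition}

\begin{proof}[Proof of \eqref{eq:log1} and \eqref{eq:log3}]
Write $\lambda(z)=\log_+(z_+/\tau)$. For $s\geq0$,
\begin{equation}\label{eq:split}
 \lambda(z)\leq\lambda(ze^{-s})+s.
\end{equation}
The variable $\lambda(V-m)$ vanishes almost surely outside $\{Z\in B\}$ and is
independent of $Z'$. Hence \eqref{eq:split}, \eqref{eq:self} and
\eqref{eq:meanS} give
\[
 \E\lambda(V-m)=2\,\E[\one_{\Omega_0}\lambda(V-m)]
 \leq\ell_{q_\Delta}(\tau)+2\,\E[S\one_{\Omega_0}]=K.
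\]
Replacing $h$ and $m$ by their negatives completes the proof of
\eqref{eq:log1}.

For \eqref{eq:log3}, put $R=R_h(Z)$ and $R'=R_h(Z')$. Since $V\geq V'$ on
$\{R<R'\}$,
\[
 \E\lambda(|V-V'|)=2\,\E[\one_{\{R<R'\}}\lambda(V-V')].
\]
Up to a null set, $\{R<R'\}$ is the disjoint union of $\Omega_0$,
$\{R<R'<1/2\}$ and $\{1/2<R<R'\}$. We transfer the last two parts into
$\Omega_0$ by reflecting the rank closer to $1/2$. Set
\[
 \Omega_+=\Omega_0\cap\{R+R'<1\},\qquad
 \Omega_-=\Omega_0\cap\{R+R'>1\}.
\]
On $\{R<R'<1/2\}$, one has $V-V'\leq V-m$. Conditionally on $Z$, this event
and $\Omega_+$ both have probability $(1/2-R)_+$. Therefore
\[
 \E[\one_{\{R<R'<1/2\}}\lambda(V-V')]\leq\E[\one_{\Omega_+}\lambda(V-m)].
\]
Conditioning on $Z'$ gives in the same way
\[
 \E[\one_{\{1/2<R<R'\}}\lambda(V-V')]\leq\E[\one_{\Omega_-}\lambda(m-V')].
\]
Apply \eqref{eq:split} with $s=2S$ to the term on $\Omega_0$, and with $s=S$
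to the terms on $\Omega_\pm$. The three cases of
Proposition~\ref{prop:self} yield
\[
 \E\lambda(|V-V'|)
 \leq3\ell_{q_\Delta}(\tau)
 +2\,\E\bigl[S(2\cdot\one_{\Omega_0}+\one_{\Omega_+}+\one_{\Omega_-})\bigr].
\]
Since $\Omega_+$ and $\Omega_-$ are disjoint subsets of $\Omega_0$, the last
term is at most $6\,\E[S\one_{\Omega_0}]=3\,\E U(Z)$.
\end{proof}

The tail estimate starts from the two-sided extension bound in the proof of
\cite[Lemma~3.5]{Louart}. There, the two cutoffs vary with a fixed sum and the
concentration level is fixed. We move the three levels together, so that each
quantile of $U(Z)$ is used at most once. Averaging quantile inequalities over
levels is also the mechanism of the convolution bounds in \cite{BLLW}.

\begin{proof}[Proof of \eqref{eq:logtail}]
We may assume $b<1/2$. Put $T=\tau e^{K/b}$, $D=\{|V-V'|>T\}$ and
$p=\TT[U(Z)]$. Suppose that $\PP(D)>2b+b^2$. For $0<s<b$, let
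\[
 B_s=\{R_U>s\},\qquad A_s=\{R_U>b+s\},\qquad L_s=e^{p(s)+p(b+s)}.
\]
On $B_s\times A_s$, \eqref{eq:modulus} gives $|h(x)-h(y)|\leq L_sd(x,y)$.
Apply Lemma~\ref{lem:separable} with $(\varphi,\chi)=\pm(h,-h)/L_s$ and add
the two inequalities:
\[
 \PP(D,\ Z\in B_s,\ Z'\in A_s)\leq\alpha(T/L_s).
\]
The same bound holds with $Z$ and $Z'$ exchanged. The union of
$B_s\times A_s$ and $A_s\times B_s$ is $B_s^2$ with $(B_s\setminus A_s)^2$
removed, so it has probability $(1-s)^2-b^2\geq1-2s-b^2$. Consequently,
\[
 2\alpha(T/L_s)\geq\PP(D)-2s-b^2>2(b-s).
\]
This forces $q_\Delta(b-s)>T/L_s$, and hence
\[
 \forall s\in(0,b):\qquad
 \frac Kb<\log_+\frac{q_\Delta(b-s)}\tau+p(s)+p(b+s).
\]
Integrating over $(0,b)$ gives
$K<\ell_{q_\Delta}(\tau)+\int_0^{2b}p\leq K$, a contradiction.
\end{proof}

\section{Randomized Lipschitz control}\label{sec:control}

\subsection{Bounds from the marginal profiles}

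We call the data $(E,d,Z,h,(\Lambda_i)_i,q_\Delta,(q_i)_i,m)$
\emph{admissible} if \eqref{eq:conc} and \eqref{eq:control} hold, none of the
profiles $q_\Delta,q_1,\ldots,q_n$ is identically zero, their product $Q$ is
log-integrable, and $m$ is a median of $V=h(Z)$.

\begin{theorem}[Majorization under randomized Lipschitz control]\label{thm:main}
For admissible data, $\log_+|V|$ is integrable and, for every $u\in(0,1)$,
\begin{align}
 \GG\bigl(\TT[(V-m)_\pm]\bigr)(u)&\leq\GG(Q)(u),\label{eq:main1}\\
 \GG\bigl(\TT[|V-m|]\bigr)(u)&\leq\GG(Q)(u/2),\label{eq:main2}\\
 \GG\bigl(\TT[|V-V'|]\bigr)(u)&\leq\GG(Q)(u/3).\label{eq:main3}
\end{align}
Moreover,
\begin{equation}\label{eq:maintail}
 \forall b\in(0,1):\qquad
 \PP\bigl(|V-V'|>\GG(Q)(b)\bigr)\leq2b+b^2.
\end{equation}
\end{theorem}

Since $q\leq\GG(q)$, the first three inequalities also bound the tail
quantiles themselves. The last one reads
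$\TT[|V-V'|](u)\leq\GG(Q)(\sqrt{1+u}-1)$. It replaces the dilation $3$ of
\cite{Louart} by $1+\sqrt{1+u}$, which is below $1+\sqrt2$ and tends to $2$
as $u\to0$.

\begin{corollary}[Moments]\label{cor:moments}
For admissible data and every $\psi\in\Psi$, in particular for $\psi(x)=x^r$
with $r>0$,
\begin{align}
 \E\psi\bigl((V-m)_\pm\bigr)&\leq\int_0^{1/2}\psi(Q),\label{eq:mom1}\\
 \E\psi(|V-m|)&\leq2\int_0^{1/2}\psi(Q),\label{eq:mom2}\\
 \E\psi(|V-V'|)&\leq3\int_0^{1/3}\psi(Q).\label{eq:mom3}
\end{align}
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:moments}]
Fix $t>0$. Lemma~\ref{lem:factor} provides $\tau,c_1,\ldots,c_n>0$ such that,
with $C=\prod_ic_i$,
\[
 C\tau=t,\qquad
 \ell_{q_\Delta}(\tau)+\sum_i\ell_{q_i}(c_i)=\ell_Q(t)<\infty.
\]
Following \cite{Louart}, put $U=\sum_i\log_+(\Lambda_i/c_i)$. Then
\[
 \prod_i\max\{\Lambda_i(x),\Lambda_i(y)\}\leq Ce^{U(x)+U(y)},\qquad
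 \E U(Z)\leq\sum_i\ell_{q_i}(c_i).
\]
Thus $h/C$ satisfies \eqref{eq:modulus}, and Proposition~\ref{prop:log}
applies to it with $K\leq\ell_Q(t)$. We obtain
\[
 \E\log_+\frac{(V-m)_\pm}t\leq\ell_Q(t),\qquad
 \E\log_+\frac{|V-V'|}t\leq3\ell_Q(t).
\]
Adding the two one-sided bounds gives $\E\log_+(|V-m|/t)\leq2\ell_Q(t)$.
As $t$ is arbitrary, Lemma~\ref{lem:major}, with $(k,a)$ equal to $(1,1/2)$,
$(2,1)$ and $(3,1)$, proves \eqref{eq:main1}--\eqref{eq:main3} and
\eqref{eq:mom1}--\eqref{eq:mom3}.

Finally, \eqref{eq:logtail} gives
\[
 \forall t>0:\qquad \PP\bigl(|V-V'|>te^{\ell_Q(t)/b}\bigr)\leq2b+b^2.
\]
By \eqref{eq:variational}, the infimum of these thresholds is $\GG(Q)(b)$.
Right continuity of the survival function yields \eqref{eq:maintail}.
\end{proof}

\begin{example}[Heavy tails]\label{ex:heavy}
Let $q_\Delta(u)=u^{-\beta_0}$ and $q_i(u)=u^{-\beta}$, with
$\beta_0,\beta>0$. Then \eqref{eq:main2} gives
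\[
 \TT[|V-m|](u)\leq(2\mathrm e/u)^{\beta_0+n\beta},
\]
whereas \cite[Remark~3.8]{Louart} gives
$\mathrm e^{n\beta}(6/u)^{\beta_0+n\beta}$. The threshold is divided by
$3^{\beta_0+n\beta}\mathrm e^{-\beta_0}$, a gain exponential in the number of
controls. In the network model of \cite[Section~3.3]{Louart}, this number is
the depth.

For heavier tails, majorization can give a finite bound where integrating the
quantile bound does not. If $\log Q(u)=u^{-1}\log^{-2}(\mathrm e^2/u)$, then
$\log\GG(Q)(u)=u^{-1}\log^{-1}(\mathrm e^2/u)$ is not integrable at zero.
Nevertheless, \eqref{eq:mom3} gives $\E\log_+|V-V'|\leq3/(2+\log3)$.
\end{example}

\begin{remark}[Unequal probability levels]\label{rem:unequal}
Put $q=\prod_iq_i$. For admissible data and $a,b\in(0,1)$, one also has
\begin{equation}\label{eq:unequal}
 \PP\bigl((V-m)_\pm>q_\Delta(a)\,\GG(q)(b)\bigr)\leq a+b.
\end{equation}
To see this, fix $C>0$, apply Lemma~\ref{lem:factor} to $q_1,\ldots,q_n$ at the
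threshold $C$, and define $U$ as above, so that $\E U(Z)\leq\ell_q(C)$.
For $\tau>q_\Delta(a)$ and $s>\ell_q(C)/b$, Proposition~\ref{prop:self} for
$h/C$, Markov's inequality and \eqref{eq:meanS} give
\[
 \PP(V-m>C\tau e^s)\leq\alpha(\tau)+2\,\PP(\Omega_0,\ S>s)\leq a+b.
\]
Take the infimum of the thresholds using \eqref{eq:variational}, and repeat
the argument for $-h$.

For $|V-m|$, \eqref{eq:unequal} gives the probability $2a+2b$, in place of the
$2a+4b$ obtained from the proof of \cite[Theorem~3.6]{Louart}. For $|V-V'|$,
that proof gives the probability $a+2b$ at the same threshold. This last
estimate is not superseded by \eqref{eq:maintail}, and can be better, for
instance when $q_\Delta$ is constant.
\end{remark}

\subsection{Sharpness results}

For a log-integrable profile $Q$, write $\sup_Q$ for the supremum over all
admissible data whose product profile is $Q$. The number of controls and the
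factorization of $Q$ may vary.

\begin{theorem}[Envelopes for a prescribed product profile]\label{thm:sharp}
Let $Q$ be a positive log-integrable profile. For $0<u<1/2$ and $\psi\in\Psi$,
\begin{equation}\label{eq:envelope}
 \begin{aligned}
 \sup\nolimits_Q\TT[(V-m)_+](u)&=\GG(Q)(u),\\
 \sup\nolimits_Q\E\psi\bigl((V-m)_+\bigr)&=\int_0^{1/2}\psi(Q).
 \end{aligned}
\end{equation}
The second supremum is attained with $n=1$, by a single example for all
$\psi$. If $Q$ is also strictly decreasing, then, for $0<b<1/2$,
\begin{equation}\label{eq:twosided}
 2b-2b^2\leq\sup\nolimits_Q\PP\bigl(|V-V'|>\GG(Q)(b)\bigr)\leq2b+b^2.
\end{equation}
\end{theorem}

The first example below uses a special case of the metric in the proof of
\cite[Proposition~3.7]{Louart}. The second is a cyclic arrangement of the kind
used for complete mixability \cite{WangWang}; see \cite{LouartTan} for related
envelopes for sums.

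\begin{proof}
All upper bounds follow from Theorem~\ref{thm:main} and
Corollary~\ref{cor:moments}. In both examples the space has diameter $1$, so
we can take $q_\Delta=1$.

For the moment identity, let $E=[0,\infty)$ and, for $x\ne y$, let
$d(x,y)=|x-y|/\max\{x,y\}$. This is a metric with the usual Borel sets: it
equals $1-e^{-|\log x-\log y|}$ on $(0,\infty)$, and the origin is at distance
$1$ from every other point. With $\xi$ uniform on $(0,1)$, take
\[
 Z=Q(\xi)\one_{\{\xi<1/2\}},\qquad h(x)=\Lambda_1(x)=x,\qquad
 q_1=Q,\qquad m=0.
\]
These data are admissible, and $\E\psi((V-m)_+)=\int_0^{1/2}\psi(Q)$.

For the quantiles, fix $0<b<1/2$ and $n\geq1$. Give $E=\{0,1,\ldots,n\}$ the
discrete metric, with $\PP(Z=0)=1-b$ and $\PP(Z=j)=b/n$ for $j\in[n]$.
For $i,j\in[n]$, let $k(i,j)\in[n]$ be congruent to $i+j$ modulo $n$, and set
\[
 \Lambda_i(0)=0,\qquad \Lambda_i(j)=Q\bigl(k(i,j)b/n\bigr)^{1/n},\qquad
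 q_i=Q^{1/n}.
\]
Monotonicity of $Q$ gives $\TT[\Lambda_i(Z)]\leq q_i$. For each $j\in[n]$,
\[
 \prod_i\Lambda_i(j)=\prod_{k=1}^nQ(kb/n)^{1/n}=:\lambda_n(b).
\]
Hence $h=\lambda_n(b)\one_{[n]}$ and $m=0$ are admissible, and
\[
 \PP\bigl(V-m=\lambda_n(b)\bigr)=b,\qquad
 \PP\bigl(|V-V'|=\lambda_n(b)\bigr)=2b(1-b).
\]
Comparison of the Riemann sum with the integral gives
\[
 \frac1b\int_{b/n}^b\log Q+\frac{\log Q(b)}n
 \leq\log\lambda_n(b)\leq\frac1b\int_0^b\log Q,
\]
so $\lambda_n(b)\to\GG(Q)(b)$ as $n\to\infty$.

For $u<b$, this example has $\TT[(V-m)_+](u)=\lambda_n(b)$. Letting
$n\to\infty$ and then $b\downarrow u$ proves the first identity in
\eqref{eq:envelope}, since $\GG(Q)$ is continuous. If $Q$ is strictly
decreasing and $b'<b$, then $\lambda_n(b')>\GG(Q)(b)$ for large $n$. The
supremum in \eqref{eq:twosided} is thus at least $2b'(1-b')$, and we let
$b'\uparrow b$.
\end{proof}

The next proposition concerns constants valid for all admissible data.

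\begin{proposition}[Universal constants]\label{prop:constants}
\leavevmode
\begin{enumerate}
\item[(a)] The dilation $2$ in \eqref{eq:main2} cannot be decreased. Among
constants independent of $r>0$, the best one in
$\E|V-m|^r\leq C\int_0^1Q^r$ is $C=2$.
\item[(b)] For each $r>0$, the best constant in
$\E|V-V'|^r\leq C\int_0^1Q^r$ belongs to $[2,3]$.
\item[(c)] There exists $k>2$ such that \eqref{eq:main3} fails, for some
admissible data, when $3$ is replaced by $k$.
\end{enumerate}
\end{proposition}
Thus the dilation $2$, which is the limit for the tail of $|V-V'|$, is not
available for its majorization. Part (c) is proved in~\ref{app:six}.

\begin{proof}[Proof of (a) and (b)]
The upper bounds are \eqref{eq:mom2} and \eqref{eq:mom3}. For (a), let $Z$ be
uniform on $\{-1,1\}\subset\R$, with $h(x)=x$, $m=0$, $\Lambda_1=q_1=1$ and
$q_\Delta=2\cdot\one_{(0,1/2)}$. Then $|V-m|=1$, while $\GG(Q)$ vanishes on
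$(1/2,1)$. This excludes every dilation below $2$. The ratio of $\E|V-m|^r$ to
$\int_0^1Q^r$ is $2^{1-r}$, which tends to $2$ as $r\to0$.

For (b), let $Z$ be Bernoulli with parameter $\varepsilon<1/2$ on $\{0,1\}$,
with $h(x)=\Lambda_1(x)=x$, $q_\Delta=1$ and $q_1=\one_{(0,\varepsilon)}$.
Then $\E|V-V'|^r=2\varepsilon(1-\varepsilon)$ and $\int_0^1Q^r=\varepsilon$.
Let $\varepsilon\to0$.
\end{proof}

\subsection{Bounds from the joint law of the controls}

The product $\prod_iq_i$ describes the worst dependence between the controls.
When their joint law is known, Proposition~\ref{prop:self} can be applied to
their product directly. Under \eqref{eq:control}, the hypothesis of the next
result holds with $W=\prod_i\max\{\Lambda_i,1\}$.

\begin{proposition}[A single multiplicative control]\label{prop:joint}
Let $q_\Delta\not\equiv0$ be a profile satisfying \eqref{eq:conc}. Let
$h:E\to\R$ and $W:E\to[1,\infty)$ be measurable, with
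\[
 \forall x,y\in E:\qquad |h(x)-h(y)|\leq W(x)W(y)\,d(x,y).
\]
Put $p=\TT[W(Z)]$, assume that $q_\Delta p$ is log-integrable, and set
$\gamma=\GG(p)(1/2)$. Then, for every median $m$ of $V=h(Z)$ and every $r>0$,
\begin{equation}\label{eq:joint}
 \begin{aligned}
 \GG\bigl(\TT[(V-m)_\pm]\bigr)&\leq\gamma\,\GG(q_\Delta p),\\
 \E|V-m|^r&\leq2\gamma^r\int_0^{1/2}(q_\Delta p)^r.
 \end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Fix $t>0$. By Lemma~\ref{lem:factor}, write $t=\tau c$ with
$\ell_{q_\Delta}(\tau)+\ell_p(c)=\ell_{q_\Delta p}(t)<\infty$. The setting of
Section~\ref{sec:separable} then applies with $U=\log W$. Since $A$ has
probability $1/2$,
\[
 2\,\E[U(Z')\one_{\{Z'\in A\}}]\leq2\int_0^{1/2}\log p=\log\gamma.
\]
On $F=\{V-m>\gamma t\}$, which is almost surely contained in $\{Z\in B\}$,
\[
 \log\frac{V-m}{\gamma t}
 \leq\log_+\frac{(V-m)e^{-S}}\tau+\log_+\frac{W(Z)}c
 +\bigl(U(Z')-\log\gamma\bigr).
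\]
Multiply by $2\cdot\one_F\one_{\{Z'\in A\}}$ and take expectations. By
independence, the last term contributes a nonpositive amount. Hence
\eqref{eq:self} gives
\[
 \E\log_+\frac{(V-m)_+}{\gamma t}
 \leq\ell_{q_\Delta}(\tau)+\ell_p(c)=\ell_{q_\Delta p}(t).
\]
Apply Lemma~\ref{lem:major} with $k=1$ and $a=1/2$, and repeat the argument
for $-h$.
\end{proof}

\begin{example}[Independent Pareto controls]
Assume \eqref{eq:conc} with the subgaussian profile
$q_\Delta(u)=2\sqrt{\log(2/u)}$, and assume \eqref{eq:control} with
independent variables $\Lambda_i(Z)$ such that
$\PP(\Lambda_i(Z)>t)=t^{-\beta}$ for $t\geq1$. The product of their tail
profiles is $u^{-n/\beta}$, so the moment bounds \eqref{eq:louart} and
\eqref{eq:mom3} are finite only for $r<\beta/n$. On the other hand,
\[
 \forall s\in(0,\beta):\qquad \E[W(Z)^s]=\left(\frac\beta{\beta-s}\right)^n.
\]
Since $q_\Delta$ has finite moments of every order, H\"older's inequality and
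\eqref{eq:joint} give $\E|V-m|^r<\infty$ for every $r<\beta$, whatever the
number of controls.
\end{example}

\appendix
\section{A six-point obstruction}\label{app:six}

\begin{proof}[Proof of Proposition~\ref{prop:constants}(c)]
Let $E=\{x_\pm,y_\pm,z_\pm\}$, put $\kappa=1.05$, and define
\[
 h(x_\pm)=\pm10.25,\qquad h(y_\pm)=\pm0.525,\qquad h(z_\pm)=\pm0.25.
\]
Let $\Lambda_1(x_+)=\Lambda_2(x_-)=10$, all other values of $\Lambda_1$ and
$\Lambda_2$ being $1$. Define $d$ by equality in the first line of
\eqref{eq:control}. On $E_0=\{y_\pm,z_\pm\}$, it is the distance between the
values of $h$, and
\[
 \forall v\in E_0:\quad d(x_\pm,v)=\frac{10.25\mp h(v)}{10},
 \qquad d(x_+,x_-)=0.205.
\]
The functions $d(x_\pm,\cdot)$ are $1$-Lipschitz on $E_0$, exceed $0.9$ there,
and differ by at most $0.105$. As $E_0$ has diameter $1.05$, all triangle
inequalities hold.

The pairs at distance greater than $1$ are
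\[
 e_1=\{x_+,z_-\},\qquad e_2=\{x_-,z_+\},\qquad e_3=\{y_+,y_-\},
\]
at distance $\kappa$, and the two pairs $\{x_\pm,y_\mp\}$, at distance
$1.0775$. A $1$-Lipschitz function $f$ has an increment greater than $1$ on at
most one of $e_1,e_2,e_3$. Indeed, $f(v)-f(v')>1$ and $f(w)-f(w')>1$ imply
\[
 d(v,w')+d(w,v')>2.
\]
For $e_1$ and $e_2$, the two possible values of this sum are $0.705$ and $2$.
For $e_3$ with either $e_1$ or $e_2$, they are $1.8525$ and $1.2475$.

For small $\varepsilon>0$, give mass $2\varepsilon^2$ to each of $x_\pm$, mass
$\varepsilon$ to each of $y_\pm$, and share the remaining mass equally between
$z_\pm$. Each event $\{Z,Z'\}=e_j$ has probability at most $2\varepsilon^2$.
The pairs $\{x_\pm,y_\mp\}$ have total probability $8\varepsilon^3$. Hence
\eqref{eq:conc} holds with
\[
 q_\Delta(u)=
 \begin{cases}
 2,&0<u<8\varepsilon^3,\\
 \kappa,&8\varepsilon^3\leq u<2\varepsilon^2+8\varepsilon^3,\\
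 1,&\text{otherwise}.
 \end{cases}
\]
Take $q_1=q_2$ equal to $10$ on $(0,2\varepsilon^2)$ and to $1$ elsewhere.
The data are admissible, and
\[
 \ell_Q(1)=(2\log\kappa+4\log10)\varepsilon^2+O(\varepsilon^3).
\]
The increment of $h$ is $10\kappa$ on $e_1$ and $e_2$, is $10$ on the two pairs
$\{x_\pm,z_\pm\}$, and is $\kappa$ on $e_3$. Each of these five pairs has
probability $2\varepsilon^2+O(\varepsilon^3)$, so
\[
 \E\log_+|V-V'|\geq(6\log\kappa+8\log10)\varepsilon^2+O(\varepsilon^3).
\]
Choose
\[
 2<k<\frac{6\log\kappa+8\log10}{2\log\kappa+4\log10}.
\]
For small $\varepsilon$, condition (a) of Lemma~\ref{lem:major} fails for
$X=|V-V'|$ and $q=Q$ at $t=1$. Condition (b) therefore fails as well.
\end{proof}

\end{document}
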